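# Tight Kernel Exponents for Sparse Solutions of Row-Sparse Linear Equations and Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a linear system with nonnegative coefficients and at most $r$ nonzeros per row, we ask whether it has a nonnegative solution with at most $k$ nonzeros. We study how far such instances can be compressed in polynomial time, for every fixed $r\ge 3$. All lower bounds assume NP $\ne$ coNP. For equations, $O(k^{r-1-\epsilon})$ bits do not suffice, even for $0,1$-matrices with all right-hand sides equal to 1. Conversely, every such system of equations reduces to $O(k^{r-1})$ rows and weighted columns. For entries of $O(\log k)$ bits the optimal exponent is therefore $r-1$, one less than for the hitting set problem. This answers a question of Damaschke. The same exponent is optimal for exact hitting sets, both for bits and for vertices. For inequalities with $0,1$-matrices and right-hand sides of $O(\log k)$ bits the optimal exponent is $r(r-1)$. It is $(r-1)^2+1$ if every row has both a positive lower bound and an upper bound. With arbitrary nonnegative coefficients, inequalities admit no polynomial compression.

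**Keywords:** sparse vector, linear system, exact hitting set, problem kernel, lower bound, cross-composition

## 1 Introduction

Let $A$ be a matrix and $b$ a vector, both with nonnegative rational entries. A vector is *$k$-sparse* if at most $k$ of its entries are nonzero. Suppose that all rows of $A$ are $r$-sparse. We are interested in the $k$-sparse nonnegative solutions of $Ax=b$, and of systems in which each row carries one of the relations $\le$ and $\ge$ instead.

Damaschke [2] studied these problems from the parameterized point of view, motivated by the inference of protein mixtures from measured amounts of peptides. Exact measurements give equations, and noisy measurements give an interval for every row. For equations with $0,1$-matrices he computed a set of $O(k^r)$ columns containing all minimal supports of size at most $k$, and he showed that this number is optimal for such a set. Hitting sets in hypergraphs of rank $r$ obey the same bound, and there the exponent $r$ is optimal even if only the yes/no answer must be preserved [4]. Damaschke asked whether linear systems have a similar lower bound [2, Section 4]. He also asked for a kernel for non-binary matrices [2, Section 6].

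We show that the exponent $r$ is right neither for equations nor for inequalities. Equations can be compressed further than hitting set instances, and inequalities far less.

**Formal notation and results.** The number $r\ge3$ is fixed, and hidden constants may depend on it. We assume that $k\ge 2$ and that the input has no zero rows or columns. Matrices are stored as lists of their nonzeros. We write $E_i$ for the support of row $i$, and $A[R,C]$, $b[R]$, $x[C]$ for restrictions to a row set $R$ and a column set $C$. We let $x(C)=\sum_{j\in C}x_j$. A *solution* is always nonnegative. A *minimal feasible set* is an inclusion-minimal support of a solution.

A *unit system* is a system $Ax=\mathbf 1$ with a $0,1$-matrix $A$. Its $0,1$-solutions are the *exact hitting sets* of the hypergraph with hyperedges $E_i$, that is, the vertex sets that meet every hyperedge exactly once. A system of inequalities is *two-sided* if it has the form $b\le Ax\le b'$ with all $b_i>0$.

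Our decision problems ask whether a $k$-sparse solution, or an exact hitting set of size at most $k$, exists. A *compression* is a deterministic polynomial-time map to equivalent instances of some fixed problem. It is a *kernel* if the target is the same problem; the parameter may change. The *exponent* of a problem is the infimum of all $c$ for which it has a compression to $O(k^c)$ bits. Assuming NP $\ne$ coNP, we obtain the following exponents.

| System | Entries | Exponent |
|---|---|---|
| equations | $O(\log k)$ bits each | $r-1$ |
| unit systems; exact hitting set | $0,1$ | $r-1$ |
| two-sided inequalities | $0,1$-matrix, bounds of $O(\log k)$ bits | $(r-1)^2+1$ |
| inequalities | $0,1$-matrix, bounds of $O(\log k)$ bits | $r(r-1)$ |
| two-sided inequalities | nonnegative integers | $\infty$ |

Section 2 proves the lower bound for equations. Section 3 shows that it cannot be improved: for any nonnegative matrix, the columns used by $k$-sparse solutions fall into $O(k^{r-1})$ classes of proportional variables, and these can be found in polynomial time. As a by-product, the $O(k^r)$ bound of [2] extends to non-binary matrices. Sections 4 and 5 deal with inequalities. All upper bounds are unconditional.

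**Related literature.** Lower bounds on kernel exponents are due to Dell and van Melkebeek [4]. We use them in the form of cross-compositions [1], under the weaker assumption recently obtained by Fomin and Golovach [6]. The idea of arranging the composed instances in a table and selecting one by its coordinates is taken from [3, 4]. Our upper bounds refine the sunflower argument for hitting sets, see [5].

Kratsch and Wahlström [9] characterized the Boolean constraint problems for which solutions with at most $k$ ones admit polynomial kernels. Jansen and Pieterse [7] used a row basis to reduce exact satisfiability on $n$ variables to $n+1$ constraints. For unit systems and exact hitting sets we know of no earlier upper bound below $k^r$ and no superlinear lower bound.

Sheng and Xiao [11] recently gave a deterministic hitting set kernel with $O(k^{7/4}\log^{3/2}k)$ vertices for every fixed rank. Corollary 4 shows that exact hitting sets have no such kernel. Kratsch [8] excluded polynomial kernels for row-sparse integer programs parameterized by the number of variables. Section 5 adapts his idea to real variables and nonnegative coefficients.

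## 2 A Lower Bound for Systems of Equations

We call a binary string *satisfiable* if it encodes a satisfiable Boolean formula. All our lower bounds rest on the following known criterion.

**Proposition 1** ([6, Theorems 3 and 4]) *Fix an integer $d\ge1$. Suppose that a polynomial-time algorithm receives $t^d$ strings of common length $s$, where $t$ is a power of two with $2\le t\le 2^s$. Suppose it outputs an instance of a parameterized problem that is positive if and only if some of the strings is satisfiable. Assume NP $\ne$ coNP.*

*(a) If the parameter satisfies $k\le t\cdot\mathrm{poly}(s)$, then the problem has no compression to $O(k^{d-\epsilon})$ bits, for any $\epsilon>0$.*

*(b) If $k\le\mathrm{poly}(s)$, then it has no polynomial compression.*

The theorems in [6] are stated for lists of any length. A list is brought into the above form by removing duplicates and then repeating one string as often as needed.

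Our variables are real, so we first need a way to make some of them Boolean. The encoding of gates below is standard. What matters is that only the inputs of a circuit need protection against fractional values, which keeps the parameter small.

**Lemma 2** *Let a Boolean circuit with $n_0$ inputs and $n_1$ nodes (inputs, NOT gates and binary AND gates) be given, along with an integer $W\ge0$. We can construct, in time polynomial in $n_1+W$, a unit system with 3-sparse rows and the following properties. Its variables form $M=O(n_1+n_0W)$ pairs $v,\bar v$ with $v+\bar v=1$, including one pair for each node, and it has $O(M)$ rows. Every accepted input yields a $0,1$-solution, called a* run, *in which the node variables have the values of the nodes. Every $(M+W)$-sparse solution is a run.*

**Proof.** For a gate $v=\neg v_1$ we write $v+v_1=1$. For a gate $v=v_1\wedge v_2$ we introduce three more pairs and the equations
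$$v+\bar v_1+q_1=1,\qquad v+\bar v_2+q_2=1,\qquad q_1+v_2+q_3=1 .$$
They imply $v\le v_1$, $v\le v_2$ and $v\ge v_1+v_2-1$. If $v_1,v_2\in\{0,1\}$, their only solution is $v=v_1v_2$, $q_1=v_1\bar v_2$, $q_2=\bar v_1v_2$, $q_3=\bar v_1\bar v_2$. For the output node $v$ we write $v=1$. For every input $v$ we introduce $W$ further pairs $c,\bar c$, each with the equation $c+v=1$.

In any solution, every pair contains a nonzero. If an input lies strictly between 0 and 1, then $W+1$ pairs contain two nonzeros, and the solution is not $(M+W)$-sparse. Otherwise the inputs determine all other variables, gate by gate. $\diamond$

A run has exactly $M$ nonzeros. Hence, if we append further variables and rows and set $k=M+W$, then every $k$-sparse solution consists of a run and at most $W$ further nonzeros.

We apply the lemma to the following *selector circuit*. Let $[t]=\{0,\dots,t-1\}$, and index the given strings as $\phi_a$, $a\in[t]^d$. The inputs of the circuit are an address $I=(I_1,\dots,I_d)\in[t]^d$ in binary, a string $\sigma\in\{0,1\}^s$, and a truth assignment. It accepts if $\sigma$ encodes a formula satisfied by the assignment. In addition it contains gates
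$$u_{e,i}=[\,I_e=i\,],\qquad w_{i,p,\beta}=[\,I_d=i\text{ and }\sigma_p=\beta\,]$$
for $1\le e<d$, $i\in[t]$, $1\le p\le s$ and $\beta\in\{0,1\}$. Here a statement in brackets stands for its truth value.

The circuit depends only on $d,s,t$. It has $O(s)$ inputs and $t\cdot\mathrm{poly}(s)$ nodes. So $W\le t\cdot\mathrm{poly}(s)$ implies $k\le t\cdot\mathrm{poly}(s)$. It remains to append rows such that a run can be extended with at most $W$ nonzeros if and only if $\sigma=\phi_I$.

We cannot simply write one equation in the gate variables for each table entry, since only $O(M)$ such equations can be independent. Instead we store the table in the *cost* of the extension.

**Theorem 3** *Let $r\ge3$ and $\epsilon>0$. Unless NP $=$ coNP, deciding whether a unit system with $r$-sparse rows has a $k$-sparse solution admits no compression to $O(k^{r-1-\epsilon})$ bits. The same holds for exact hitting sets of size at most $k$ in hypergraphs of rank $r$.*

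**Proof.** By induction on $r$ we turn $t^{r-1}$ strings into a unit system with $r$-sparse rows and a parameter $k\le t\cdot\mathrm{poly}(s)$ that depends only on $r,s,t$. If some string is satisfiable, the system will have a $k$-sparse $0,1$-solution. Otherwise it will have no $k$-sparse solution at all. Both assertions then follow from Proposition 1(a).

Let $r=3$. Take the selector circuit with $d=2$, and let $W=3st-s$. For each *cell* $(i,j,p,\beta)$ with $i,j\in[t]$, $1\le p\le s$, $\beta\in\{0,1\}$, we introduce private variables $y,z,z'$ and the equations
$$\bar u_{1,i}+y+z=1,\qquad \bar w_{j,p,\beta}+y+z'=1 .$$
However, we omit $y$ from both equations unless bit $p$ of $\phi_{(i,j)}$ equals $\beta$.

Fix a run. The equations of a cell now read $y+z=u_{1,i}$ and $y+z'=w_{j,p,\beta}$. Call an equation *active* if its right-hand side is 1. A cell with no active equation needs no nonzero, and a cell with one active equation needs one. A cell with two active equations needs one nonzero if $y$ is present, and two otherwise. In each case the minimum is attained with values 0 and 1.

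There are $2st$ active equations of the first kind and $st$ of the second kind. The cells with two active equations are $(I_1,I_2,p,\sigma_p)$, $1\le p\le s$. Hence the sparsest extension of the run has
$$3st-|\{p:\ \sigma\text{ and }\phi_I\text{ agree in bit }p\}|$$
further nonzeros. This is at most $W$ exactly when $\sigma=\phi_I$, which settles the case $r=3$.

For the step from $r$ to $r+1$, split $t^r$ strings into $t$ lists of $t^{r-1}$ strings. The inductive hypothesis gives systems $A_hx^h=\mathbf 1$, $1\le h\le t$, on disjoint variables and with a common parameter $k$. Introduce $2t+1$ pairs, namely $c_h+\bar c_h=1$ for $0\le h\le t$ and $g_h+\bar g_h=1$ for $1\le h\le t$. The other equations of the new system are
$$\bar c_0=1,\qquad c_t=1,\qquad c_{h-1}+g_h+\bar c_h=1,\qquad A_hx^h+\bar g_h\mathbf 1=\mathbf 1\qquad(1\le h\le t).$$
This is a unit system with $(r+1)$-sparse rows. The new parameter is $k+2t+1$.

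In any solution we have $g_h=c_h-c_{h-1}$, so the $g_h$ sum to 1 and some $g_h$ is positive. Then $x^h/g_h$ solves the $h$th old system. The pairs use at least $2t+1$ nonzeros. So if the solution is $(k+2t+1)$-sparse, then $x^h$ is $k$-sparse, and list $h$ contains a satisfiable string.

Conversely, suppose that list $h$ contains a satisfiable string. Let $x^h$ be a $k$-sparse $0,1$-solution of the $h$th system, and set $g_h=1$. For $h'\ne h$ set $g_{h'}=0$ and $x^{h'}=0$. Finally set $c_{h'}=1$ for $h'\ge h$ and $c_{h'}=0$ otherwise. This gives a $(k+2t+1)$-sparse $0,1$-solution. $\diamond$

For equations, a lower bound on the number of bits also bounds the number of variables.

**Corollary 4** *Let $r\ge 3$ and $\epsilon>0$. Unless NP $=$ coNP, neither problem in Theorem 3 has a kernel with $O(k^{r-1-\epsilon})$ columns (vertices), whatever the number of rows.*

**Proof.** Suppose the kernel has $n'$ columns. As in [7], keep only a row basis of its augmented matrix, which has at most $n'+1$ rows. Cap the parameter at $n'$. The instance now has $O(n'\log n')$ bits, and Theorem 3 applies. $\diamond$

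## 3 A Matching Kernel for Nonnegative Matrices

The example in [2] that needs $\Omega(k^r)$ columns is a tree of depth $r$ with one equation for each root-to-leaf path. Almost all its columns are leaves, and sibling leaves take equal values in every solution. If siblings are merged, only $O(k^{r-1})$ variables remain. We show that something similar happens in every system.

For a column set $C$ and a row $i$, define
$$f_i^C(x)=b_i-\sum_{j\in C}a_{ij}x_j .$$
These functions lie in the space of affine functions of $x[C]$, which has dimension $|C|+1$. The next lemma is a linear-algebra version of the sunflower argument. Its part (b) is what saves a factor $k$.

**Lemma 5** *For any column set $C$ we can compute in polynomial time a set $N(C)$ of at most $2r(|C|+1)(k+1)$ columns, disjoint from $C$, with the following property. Let $x$ be any real vector, possibly with negative entries, that satisfies $Ax=b$ and has at most $k$ nonzeros in $N(C)$.*

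*(a) If $E_i\cap N(C)=\emptyset$, then $f_i^C(x)=0$.*

*(b) If $E_i\cap N(C)=E_{i'}\cap N(C)=\{y\}$, then $f_i^C(x)/a_{iy}=f_{i'}^C(x)/a_{i'y}$.*

**Proof.** We maintain a set $N$, initially empty, and $k+1$ linear spaces $V_0,\dots,V_k$ of affine functions of $x[C]$, initially zero. A *test* is one of the following:

- a row $i$ with $E_i\cap N=\emptyset$, together with the function $g=f_i^C$;
- two rows $i,i'$ with $E_i\cap N=E_{i'}\cap N=\{y\}$, together with the function $g=f_i^C/a_{iy}-f_{i'}^C/a_{i'y}$.

As long as there are a test and an index $h$ with $g\notin V_h$, we do the following step. We replace this one space $V_h$ with the span of $V_h$ and $g$. We let $P$ be the set of columns outside $C\cup N$ that occur in the rows of the test, and we add $P$ to $N$.

Every step raises the dimension of some $V_h$ and adds at most $2r$ columns. So the process stops after at most $(|C|+1)(k+1)$ steps. Let $N(C)$ be the final set $N$.

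Now consider $x$ as in the statement. Since $Ax=b$, we have $f_i^C(x)=\sum_{j\notin C}a_{ij}x_j$. Therefore, in every step, $g(x)$ is a linear combination of the $x_j$ with $j\in P$; in a test with two rows the terms $x_y$ cancel. The sets $P$ of different steps are disjoint subsets of $N(C)$. Hence $g(x)\ne0$ in at most $k$ steps.

One of the $k+1$ spaces was enlarged in none of these steps, so all its functions vanish at $x$. When the process stops, the function of every test belongs to this space. This proves (a) and (b). $\diamond$

Now we can prove the main result of this section.

**Theorem 6** *Let $A$ be nonnegative with $r$-sparse rows. In polynomial time we can compute a row set $R$ and a column set $Y$, both of size $O(k^{r-1})$, and disjoint column sets $K_j\ni j$ for $j\in Y$, such that the following holds. Give column $j\in Y$ the weight $|K_j|$. Then $x\mapsto x[Y]$ is a bijection from the $k$-sparse solutions of $Ax=b$ to those solutions of $A[R,Y]\,\xi=b[R]$ whose support has weight at most $k$. The support of $x$ is the union of the $K_j$ with $x_j>0$.*

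**Proof.** We define *cores* recursively. The empty set is a core. If $C$ is a core with $|C|<r-2$ and $v\in N(C)$, then $C\cup\{v\}$ is a core. There are $O(k^{r-2})$ cores. The union $X$ of all their sets $N(C)$ has size $O(k^{r-1})$ and contains every core. Call a real vector $x$ *regular* if $Ax=b$ and $x[X]$ is $k$-sparse. Lemma 5 applies to all cores and all regular vectors.

For each column $z\notin X$ fix a row $i=i(z)$ with $z\in E_i$, and an inclusion-maximal core $C\subseteq E_i$. There are two cases.

Suppose that $E_i\cap N(C)=\emptyset$. By Lemma 5(a), every regular $x$ satisfies $\sum_{j\notin C}a_{ij}x_j=0$. Since $A$ is nonnegative, $x_z=0$ holds in every $k$-sparse solution. We call $z$ *dead*.

Otherwise, let $y\in E_i\cap N(C)$. The maximality of $C$ gives $|C|=r-2$, hence $E_i=C\cup\{y,z\}$. We say that $z$ has *type* $(C,y)$. Row $i$ can be written as
$$x_z=\frac{a_{iy}}{a_{iz}}\left(\frac{f_i^C(x)}{a_{iy}}-x_y\right).\tag{1}$$
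For regular $x$, Lemma 5(b) says that the expression in parentheses depends only on the type. So variables of the same type are positive multiples of each other on all regular vectors. There are $O(k^{r-1})$ types.

Delete the dead columns, and let $Z$ be the set of remaining columns outside $X$. For $z\in Z$, the only column of row $i(z)$ outside $X$ is $z$. These $|Z|$ rows are therefore linearly independent. Extend them, by a set $R_0$ of rows, to a row basis of the augmented matrix. That matrix has $|X|+|Z|+1$ columns, so $|R_0|\le|X|+1$.

Choose one representative column for each type that occurs. Let $Z_0$ consist of the representatives and all columns of $Z$ that occur in rows of $R_0$. Put
$$Y=X\cup Z_0,\qquad R=R_0\cup\{i(z):z\in Z_0\}.$$
Both sets have size $O(k^{r-1})$. For a representative $j$, let $K_j$ consist of $j$ and all columns of its type in $Z\setminus Z_0$. For all other $j\in Y$ let $K_j=\{j\}$.

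The rows in $R$ contain no column of $Z\setminus Z_0$. Hence, by (1) and the choice of $R_0$, every real vector $\xi$ with $A[R,Y]\xi=b[R]$ has a unique extension $x$ that satisfies $Ax=b$ and vanishes on the dead columns. Suppose that $\xi$ is nonnegative and its support has weight at most $k$. Then $x$ is regular, so all variables in $K_j$ are positive multiples of $\xi_j$. Thus $x$ is a $k$-sparse solution with the stated support.

Conversely, a $k$-sparse solution $x$ is regular and vanishes on the dead columns. So $x[Y]$ solves the subsystem, and the weight of its support equals the number of nonzeros of $x$. $\diamond$

**Corollary 7** *For systems $Ax=b$ with nonnegative $r$-sparse rows we can compute in polynomial time a set of $O(k^r)$ columns that contains the support of every $k$-sparse solution. If the entries of $A$ and $b$ have at most $L$ bits, the decision problem has a compression to $O(k^{r-1}(L+\log k))$ bits.*

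**Proof.** For the first claim take the union of all $K_j$ with $|K_j|\le k$. For the second, output the weighted subsystem with all weights capped at $k+1$. $\diamond$

The weighted problem is not the one we started from, and replacing the weights with copies of columns would bring back the size $k^r$. For bounded entries we can remove the weights at polylogarithmic cost, provided the parameter may grow. We write $\tilde O$ to suppress powers of $\log k$.

**Theorem 8** *Fix $r\ge3$ and $\Delta\ge1$. For systems $Ax=b$ with $r$-sparse rows and all entries of $A$ and $b$ in $\{0,\dots,\Delta\}$, the existence of a $k$-sparse solution has a kernel with $\tilde O(k^{r-1})$ bits, whose output is a unit system. The exact hitting set problem of rank $r$ has a kernel of the same size.*

**Proof.** Apply Theorem 6 and cap the weights at $k+1$. If the equations are inconsistent, output a fixed negative instance. Otherwise discard dependent rows, so that the rows of the matrix become linearly independent. We describe a nondeterministic multitape Turing machine that decides the weighted instance in time $\tilde O(k^{r-1})$.

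If a solution of weight at most $k$ exists, then there is one whose support $S$ is linearly independent [2, Lemma 1]. We have $|S|\le k$, and every row has bounded norm. By Cramer's rule and Hadamard's inequality, the nonzeros of this solution are $n_j/D$ with positive integers $n_j,D$ of $O(k)$ bits. The machine guesses $S$ and these numbers, which takes $O(k^2)$ bits, and checks the weight of $S$.

Evaluating every row on such long numbers would be too slow. However, by independence at most $k$ rows have $r$ columns in $S$, and these are checked directly. Every other row demands an equality of the form
$$\alpha\, n_j=\gamma D-\sum_{l\in S'}\alpha_l\, n_l ,$$
where $S'\subseteq S$, $|S'|\le r-2$, and all coefficients are in $\{0,\dots,\Delta\}$. As $r\ge3$, only $O(k^{r-2})$ expressions can appear on either side. The machine evaluates all of them, sorts them by value, and assigns labels of $O(\log k)$ bits such that two labels agree exactly when the values do. Each row is then checked by comparing two labels. All table look-ups are done in batches by merge sort. The total time is $\tilde O(k^{r-1})$.

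A computation of $\tau$ steps on a multitape machine can be simulated by a circuit of size $O(\tau\log\tau)$, constructible in polynomial time [10]. We obtain a circuit of size $\tilde O(k^{r-1})$, with the guessed bits as inputs, that is satisfiable exactly when the instance is positive. Lemma 2 with $W=0$ turns it into the desired unit system, with parameter $M$.

For exact hitting sets, observe that in a unit system the extension (1) of an integer vector is integral, and integral solutions are $0,1$-vectors. So the bijection of Theorem 6 preserves $0,1$-solutions in both directions. We let the machine also demand $D=n_j=1$. All $M$-sparse solutions of the output are runs, hence exact hitting sets. $\diamond$

## 4 Systems of Inequalities with Binary Matrices

We call rows with $\ge$ *covering rows* and rows with $\le$ *packing rows*. With covering rows alone we have the hitting set problem, since the chosen variables can be made arbitrarily large. Packing rows raise the exponent considerably. A covering row can make one variable stand for a conjunction of $r-1$ conditions, and a packing row can then combine $r$ such variables.

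**Theorem 9** *Let $r\ge3$ and $\epsilon>0$, and assume NP $\ne$ coNP. For systems of inequalities with $r$-sparse $0,1$-rows and right-hand sides in $\{1,\dots,r\}$, the existence of a $k$-sparse solution has no compression to $O(k^{r(r-1)-\epsilon})$ bits. For two-sided systems of this kind it has no compression to $O(k^{(r-1)^2+1-\epsilon})$ bits.*

**Proof.** We use Lemma 2 and the selector circuit, writing each equation as two inequalities.

For the first claim let $d=r(r-1)$, and split the $d$ coordinates into $r$ blocks of $r-1$ consecutive ones. For each block $B$ but the last, and each $a\in[t]^B$, introduce a variable $z_{B,a}$ and the row
$$z_{B,a}+\sum_{e\in B}\bar u_{e,a_e}\ge1 .\tag{2}$$
For the last block $B^*$, each $a\in[t]^{B^*}$ and all $p,\beta$, introduce a variable $z_{a,p,\beta}$ and the row
$$z_{a,p,\beta}+\bar w_{a_d,p,\beta}+\sum_{e\in B^*\setminus\{d\}}\bar u_{e,a_e}\ge 1 .$$
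Finally consider any $a\in[t]^d$ and any position $p$. Let $\beta$ be the complement of bit $p$ of $\phi_a$, and add the row
$$z_{a[B^*],p,\beta}+\sum_{B\ne B^*}z_{B,a[B]}\le r-1 .$$
All rows are $r$-sparse. Put $W=r-1+s$.

A run forces exactly $W$ of the new variables to be at least 1, namely the $z_{B,I[B]}$ and the $z_{I[B^*],p,\sigma_p}$. A new packing row consists of forced variables only if $a=I$ and $\beta=\sigma_p$, and such a row exists exactly when $\sigma\ne\phi_I$. In that case the run has no extension. If $\sigma=\phi_I$, we set the forced variables to 1 and the others to 0. Proposition 1(a) gives the claim.

For two-sided systems let $d=(r-1)^2+1$, and split the first $d-1$ coordinates into $r-1$ blocks of size $r-1$. For these blocks we use the rows (2), with the additional upper bound $r$. For all $i,p,\beta$ we introduce a variable with
$$z_{i,p,\beta}+\bar w_{i,p,\beta}=2 ,$$
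so that $z_{i,p,\beta}=1+w_{i,p,\beta}$. For $a,p,\beta$ as above we add
$$1\le z_{a_d,p,\beta}+\sum_B z_{B,a[B]}\le r .$$
Put $W=r-1+2st$.

If $\sigma\ne\phi_I$, one of these sums is forced to be at least $2+(r-1)$, which is impossible. If $\sigma=\phi_I$, set the $r-1$ forced block variables to 1 and the other block variables to 0. In each sum, the first term is 1 or one of the other terms is 0. So all bounds hold, and the extension has $W$ nonzeros. $\diamond$

Both exponents are optimal. Note that $O(k^r)$ relevant columns would, by themselves, only limit the packing rows to $O(k^{r^2})$.

**Theorem 10** *From a system of inequalities with $r$-sparse $0,1$-rows and arbitrary nonnegative right-hand sides we can select, in polynomial time, a subsystem with $O(k^r)$ columns and $O(k^{r(r-1)})$ rows that has the same minimal feasible sets of size at most $k$. If the input is two-sided, $O(k^{(r-1)^2+1})$ rows suffice; the subsystem need not be two-sided.*

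**Proof.** Discard covering rows with right-hand side 0. Among covering rows with the same support keep one with the largest right-hand side.

For a column set $C$, scan the covering rows with $E_i\supseteq C$ in order of decreasing $b_i$. *Select* row $i$ if its *petal* $E_i\setminus C$ is disjoint from the petals selected before, and stop once $k+1$ rows are selected. In this proof $N(C)$ denotes the union of the selected petals. The empty set is a core, and so is $C\cup\{v\}$ whenever $C$ is a core with $|C|<r-1$ and $v\in N(C)$. There are $O(k^{r-1})$ cores. We keep only the $O(k^r)$ covering rows that are selected for some core.

We claim that a $k$-sparse vector $x\ge0$ satisfying the kept covering rows satisfies all covering rows. Let row $i$ not be kept, and let $C\subseteq E_i$ be a maximal core. If $E_i$ met $N(C)$, we would have $|C|=r-1$, and $E_i$ would equal the support of a selected row. This is impossible, since the supports are distinct. So row $i$ was passed over only because $k+1$ rows with right-hand sides at least $b_i$ had been selected for $C$. As $x$ vanishes on one of their petals, we get $x(C)\ge b_i$. This proves the claim.

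Let $X$ be the union of all cores, so $|X|=O(k^{r-1})$. Let $Z$ be the set of other columns in kept covering rows. We delete all columns outside $X\cup Z$. Rows selected for cores of size less than $r-1$ lie within $X$. Hence a kept covering row containing $z\in Z$ has support $C\cup\{z\}$ for a core $C$. Let $m_z(x)$ be the maximum of 0 and the terms $b_i-x(C)$ of all these rows. It depends only on $x[X]$. Call $x$ *tight* if $x_z=m_z(x)$ for all $z\in Z$.

An *expansion* of a packing row is obtained by replacing each of its variables $x_z$, $z\in Z$, with one of the terms in the maximum $m_z(x)$. A tight vector satisfies a packing row if and only if it satisfies all its expansions. Every expansion has the form $\lambda(x)\le\gamma$. Here $\gamma$ is a constant, and $\lambda$ is a sum of at most $r$ terms, each being $x_v$ with $v\in X$ or $-x(C)$ with a core $C$. So only $O(k^{r(r-1)})$ functions $\lambda$ occur. For each of them we keep one packing row that yields the smallest $\gamma$. Then a tight vector satisfying the kept packing rows satisfies all of them. As $r$ is fixed, all this takes polynomial time.

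A $k$-sparse solution of the input, restricted to $X\cup Z$, solves the subsystem. Conversely, take a $k$-sparse solution of the subsystem and lower each $x_z$, $z\in Z$, to $m_z(x)$. The result still solves the subsystem and is tight. Padded with zeros, it therefore solves the input. Thus every support of size at most $k$ for either system contains one for the other, and the minimal ones coincide.

Now let the input be two-sided. If $k+1$ rows are selected for $C=\emptyset$, then these rows alone exclude $k$-sparse solutions, and we output them. Otherwise every covering row, and hence every packing row, meets $N(\emptyset)$. This is a subset of $X$ of size $O(k)$. So one term of every $\lambda$ has only $O(k)$ possibilities, and $O(k\cdot k^{(r-1)^2})$ functions $\lambda$ occur. $\diamond$

With right-hand sides of $O(\log k)$ bits, every row of the subsystem takes $O(\log k)$ bits. Together with Theorem 9 this gives the exponents listed in the introduction.

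## 5 Inequalities with General Coefficients

The number of rows in Theorem 6 does not depend on the coefficients. One might hope that the same holds for two-sided systems, at least if the intervals are narrow, as they would be for accurate measurements. This is not the case. Following Kratsch [8], we select a string by means of its index and the square of its index.

**Theorem 11** *Fix $\delta>0$. Unless NP $=$ coNP, the existence of a $k$-sparse solution has no polynomial compression for two-sided systems $b\le Ax\le b'$ with 3-sparse rows, nonnegative integer entries, and $b'\le(1+\delta)b$.*

**Proof.** Let the strings be $\phi_i$, $i\in[t]$, and put $H=\lceil3/\delta\rceil t^2$. Take the selector circuit with $d=1$, but without the gates $w_{i,p,\beta}$. Instead, add gates that compute the binary digits of the $2s+1$ numbers
$$P=t-I,\qquad Q_{p,\beta}=H+I^2+[\,\sigma_p\ne\beta\,] .$$
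These numbers are at most $U=H+t^2$. Since $\log_2t\le s$, the circuit has $\mathrm{poly}(s)$ nodes.

For each of the numbers, with digit variables $v_0,\dots,v_\ell$, we add variables $c_h,c'_h$ and equations
$$c_h+c'_h=U,\qquad c_{h-1}+2^hv_h+c'_h=U\qquad(0\le h\le\ell),$$
where $c_{-1}$ is omitted. In a run they have a unique solution, and $c_\ell$ equals the number in question. Thus we may treat $P$ and the $Q_{p,\beta}$ as variables. Let $W=O(s^2)$ be the number of all new variables. Lemma 2 gives $k=M+W\le\mathrm{poly}(s)$.

For each $i\in[t]$ and each position $p$, let $\beta$ be the complement of bit $p$ of $\phi_i$, and add the row
$$H+2it-i^2+1\ \le\ Q_{p,\beta}+2iP\ \le\ H+3t^2 .$$
The ratio of the two bounds is at most $1+\delta$. In a run the upper bound always holds, and the lower bound reads
$$(I-i)^2+[\,\sigma_p\ne\beta\,]\ge1 .$$
This fails only if $i=I$ and $\sigma_p=\beta$. Hence a run extends to a solution exactly when $\sigma=\phi_I$, and this solution is $k$-sparse. Now apply Proposition 1(b). $\diamond$

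## 6 Conclusions

Assuming NP $\ne$ coNP, the kernel exponent of nonnegative row-sparse equations with short entries is $r-1$. The exponent $r$ of [2] remains the right one for the union of all sparse supports, for every nonnegative matrix. For $0,1$-matrices with short right-hand sides, replacing exact values with positive intervals raises the exponent from $r-1$ to $(r-1)^2+1$. For general matrices it rules out polynomial compression.

Several questions remain. Theorem 6 does not shorten the entries, and we do not know whether equations with arbitrarily long entries can be compressed to $\mathrm{poly}(k)$ bits. The kernel of Theorem 8 increases the parameter, and it would be interesting to reach the same size without doing so. For inequalities, one could ask for the exact trade-off between kernel size and the magnitude of the coefficients, between the extremes of Theorems 10 and 11.
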